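# A Characterization of the Estimators That Reaction Networks Compute as Ratios of Equilibrium Concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reaction network can fit a log-linear model by relaxing to equilibrium. We determine what else can be computed in this way. The data enter through the initial concentrations, each observation contributing a fixed multiset of molecules. The kinetics is deterministic mass action, and the answer is a ratio of two equilibrium concentrations.

We prove that a positive function on the open probability simplex is computed exactly by a complex balanced system if and only if it is *tame*: algebraic, and free of complex zeros and singularities in an explicit family of neighborhoods of the data. Every tame function is computed by a closed, detailed balanced, at most bimolecular system that converges when started from the data alone. If the function is algebraic over the rationals, all rates can be 1, and the function is a ratio of two fitted probabilities in a log-linear model.

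In particular, every positive analytic algebraic estimator becomes computable once a fixed fraction of pseudo-counts is added. Without them, the maximum likelihood estimator of the classical genetic linkage model cannot be uniformly approximated within any constant factor, although five driven reactions compute it. We give no bounds on network size or convergence time.

## 1 Introduction

A chemical system that computes by coming to equilibrium needs no fuel to hold its answer, and the answer depends on equilibrium constants rather than on individual rates. Gopalkrishnan [14] showed that such systems can do statistical inference. The maximum likelihood distribution of a log-linear model maximizes entropy under linear constraints, and so does a chemical equilibrium. He proposed this as the start of a broader study of inference by reaction networks.

Most estimators come with no such maximum entropy description. For models with hidden variables, later work turned to networks driven away from equilibrium [24]. Was this necessary? We answer by finding all estimators that equilibrium can compute.

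**The problem:** Consider the genetic linkage model that introduces the EM algorithm in [8], with its two equiprobable outcomes merged:
$$
P[X_1\mid\vartheta]=\frac{2+\vartheta}{4},\qquad P[X_2\mid\vartheta]=\frac{1-\vartheta}{2},\qquad P[X_3\mid\vartheta]=\frac{\vartheta}{4}.
$$
For positive observed frequencies $u=(u_1,u_2,u_3)$, the maximum likelihood estimator $\hat\vartheta(u)$ is the positive root of
$$
-\vartheta^2+(u_1-2u_2-u_3)\vartheta+2u_3. \tag{1}
$$
If $X_i$ has concentration $u_i$, then (1) is the rate of change of $\Theta$ under the reactions
$$
X_1+\Theta\xrightarrow{1}X_1+2\Theta,\quad X_2+\Theta\xrightarrow{2}X_2,\quad X_3+\Theta\xrightarrow{1}X_3,\quad X_3\xrightarrow{2}X_3+\Theta,\quad 2\Theta\xrightarrow{1}\Theta .
$$
So this driven network converges to $\hat\vartheta(u)$. We ask whether some network, of any size, displays $\hat\vartheta(u)$ at equilibrium as a ratio of two concentrations. We ask the same of every other function of the data.

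**Our contribution:**

- Theorem 4 shows that a positive function of positive frequency vectors is computable in this sense if and only if it is tame (Definition 1).
- Every tame function is computed by reversible reactions of the forms $P\rightleftharpoons Q$ and $P+Q\rightleftharpoons P'+Q'$. As in [14], the data are simply the initial concentrations of $X_1,\dots,X_n$. We prove convergence from this initial condition.
- Every tame function that is algebraic over $\mathbb Q$ is a ratio of two coordinates of the maximum likelihood distribution of a log-linear model with additional, unobserved outcomes. For such functions, the task solved in [14] is therefore universal.
- Corollary 1 shows that every function that is positive, analytic and algebraic on the *closed* simplex is, up to a constant factor, a single equilibrium concentration. This covers $\hat\vartheta$ with any fixed positive fraction of pseudo-counts.
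- Corollary 2 shows that no equilibrium scheme computes $\hat\vartheta$ itself on all positive data, even up to a constant factor.

## 2 Estimators and toric models

Fix $n\ge2$. Let $\Delta^\circ=\{u\in\mathbb R^n_{>0}:\sum_i u_i=1\}$, with closure $\Delta$. An **estimator** is a function $f:\Delta^\circ\to\mathbb R_{>0}$. Vector-valued estimators can be treated one coordinate at a time.

A real-analytic function is **algebraic** if it satisfies a nonzero polynomial equation in itself and its independent variables. It is **algebraic over $\mathbb Q$** if the polynomial can be taken with rational coefficients. On a connected open semialgebraic set, an analytic function is algebraic if and only if it is semialgebraic [3, §8.1]. Norms are maximum norms. We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ independent of the data.

**Definition 1 (Tame Estimator).** For a positive integer $M$, let $\mathcal L_M$ be the set of nonzero $\ell\in\mathbb Z^n$ with $\|\ell\|\le M$. Put
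$$
r_\ell(u)=|\ell\cdot u|+\Big(\sum_{i:\,\ell_i\ne0}u_i\Big)^M .
$$
The **window** at $u\in\Delta^\circ$ is the convex set
$$
W_M(u)=\Big\{v\in\mathbb C^n:\ \sum_i v_i=1,\quad |\ell\cdot(v-u)|<r_\ell(u)/M\ \text{ for all }\ell\in\mathcal L_M\Big\}.
$$
An estimator is **tame** if it is analytic and algebraic and, for some $M$, its germ at every $u\in\Delta^\circ$ extends to a holomorphic function without zeros on $W_M(u)$.

Windows shrink as $M$ grows and have diameter $O(1/M)$, so the last condition matters only near the boundary of the simplex. It permits a sharp change where an integer combination of rare frequencies cancels, with a sharpness limited by a power of their rarity.

A **log-affine model** on $N$ outcomes is given by an integer matrix $A$ with $N$ columns of equal nonzero sum, and weights $\alpha\in\mathbb R^N_{>0}$. It consists of the positive distributions $p$ with $\log p-\log\alpha$ in the row space of $A$. It is **log-linear** if all weights are equal.

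A **posynomial** is a Laurent polynomial $F(\xi)=\sum_j\alpha_j\xi^{b_j}$ with positive coefficients. Throughout, $\nabla$ denotes the *logarithmic* gradient, so $\nabla F=\sum_j\alpha_j\xi^{b_j}b_j$.

**Theorem 1 (Birch; see [13, §4.2] and [16, Theorem 2.5]).**

1. If the exponents of a posynomial $F$ span $\mathbb R^k$, then $\nabla F$ is a bijection from $\mathbb R^k_{>0}$ onto the interior of the cone they generate.
2. A distribution $p$ in a log-affine model maximizes the likelihood of a frequency vector $u$ if and only if $Ap=Au$. There is at most one such $p$.

## 3 Reaction Networks

### 3.1 Brief review

A **reaction system** consists of a finite set $\mathcal S$ of species and finitely many reactions $y\to y'$, with $y,y'\in\mathbb Z^{\mathcal S}_{\ge0}$ and rates $k_{y\to y'}>0$. Its mass-action equations are
$$
\dot x=\sum_{y\to y'}k_{y\to y'}\,x^y\,(y'-y).
$$
Let $H$ be the span of the vectors $y'-y$. A trajectory stays in its **class** $(x(0)+H)\cap\mathbb R^{\mathcal S}_{\ge0}$.

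The system is **detailed balanced** if, at some positive point $\alpha$, every reaction has the same flux as its reverse. More generally, it is **complex balanced** if, at some positive point $\alpha$, the total fluxes into and out of every complex $y$ agree.

**Theorem 2 (Horn and Jackson [17]).** The positive equilibria of a complex balanced system are the points $x$ with $\log x-\log\alpha\perp H$. Each class that contains a positive point contains exactly one of them. It minimizes
$$
L(x)=\sum_j\big(x_j\log(x_j/\alpha_j)-x_j\big)
$$
on the class, and $L$ strictly decreases along nonstationary positive trajectories.

**Definition 2 (Equilibrium Scheme).** An **equilibrium scheme** consists of a complex balanced system, a vector $c\in\mathbb R^{\mathcal S}_{\ge0}$ and a matrix $E\in\mathbb Z_{\ge0}^{\mathcal S\times n}$, such that the class of $c+Eu$ contains a positive point for every $u\in\Delta^\circ$. Write $\hat x(u)$ for the positive equilibrium of this class. The scheme **computes** $f$ if $f=\hat x_Y/\hat x_{Y'}$ for two species $Y,Y'$.

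Here $c$ is a fixed background solution, and column $i$ of $E$ lists the molecules added by an observation of outcome $i$.

### 3.2 A uniform analyticity theorem

We first need an implicit function theorem whose constants do not depend on the concentrations.

**Lemma 1.** Fix a real $r\times N$ matrix $B$ of rank $r$. For $x\in\mathbb R^N_{>0}$, choose a basis $I$ among the columns that maximizes $\prod_{i\in I}x_i$. Let $C=B_I^{-1}B$, with rows indexed by $I$.

1. If $C_{ij}\neq0$, then $x_j\le x_i$.
2. There are $\kappa,K>0$, depending only on $B$, with the following property. For complex $h,b$ of norm less than $\kappa$, the equations
$$
\tilde x_j=x_j\exp\big(h_j+(C^T\lambda)_j\big),\qquad (C\tilde x)_i=(Cx)_i+b_ix_i\quad(i\in I)
$$
have a holomorphic solution $\lambda(h,b)$, real for real arguments, with $\|\lambda\|\le K(\|h\|+\|b\|)$.

*Proof.* If $C_{ij}\ne0$, replacing $i$ by $j$ gives a basis. This proves the first part. The equations of the second part read
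$$
\sum_j\frac{C_{ij}x_j}{x_i}\Big(e^{h_j+(C^T\lambda)_j}-1\Big)=b_i .
$$
Only finitely many matrices $C$ occur, and the coefficients are bounded by the first part. The Jacobian in $\lambda$ at the origin has determinant $\det(C\operatorname{diag}(x)C^T)/\prod_{i\in I}x_i$, which is at least 1 by the Cauchy–Binet formula. Hence its inverse is bounded independently of $x$, as are the first and second derivatives of the equations near the origin. The implicit function theorem therefore applies with uniform constants. ∎

**Theorem 3 (Equilibrium concentrations are tame).** In an equilibrium scheme, every $\hat x_j$ is tame. Moreover, for large $M$ its extension satisfies $\frac12\le|\hat x_j(v)|/\hat x_j(u)\le2$ for all $u\in\Delta^\circ$ and $v\in W_M(u)$.

*Proof.* Since $H$ is rational, Theorem 2 shows that $\hat x$ is semialgebraic. Put $x^0=c+Eu$. The inequality $L(\hat x)\le L(x^0)$ shows that $\hat x$ is bounded. By orthogonality,
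$$
\sum_jx^0_j\log(\hat x_j/\alpha_j)=\sum_j\hat x_j\log(\hat x_j/\alpha_j).
$$
The right side is bounded below, and each term on the left is bounded above. So each term on the left is bounded below. Consequently $\inf\{\hat x_j(u):x_j^0\ge t\}$ is positive for every $t>0$. A positive semialgebraic function of $t$ is at least a power of $t$ near 0. Thus, for some $M_0$,
$$
\hat x_j\gtrsim (x^0_j)^{M_0}\quad\text{for all }j. \tag{2}
$$

If $H$ is the whole space, $\hat x$ is constant. Otherwise take an integer matrix $B$ of full row rank with kernel $H$, and apply Lemma 1 at $x=\hat x(u)$. Let $q$ be a common denominator for all possible matrices $C$. Fix $i\in I$, and let $\ell$ be row $i$ of $qCE$. Two estimates follow.

- If $\ell_k\ne0$, then $C_{ij}E_{jk}\ne0$ for some $j$. Hence $\hat x_i\ge\hat x_j\gtrsim u_k^{M_0}$ by (2).
- We have $\ell\cdot u=q(C\hat x)_i-q(Cc)_i$ and $|(C\hat x)_i|\lesssim\hat x_i$. If $(Cc)_i\neq0$, then $C_{ij}c_j\ne0$ for some $j$, and so $\hat x_i\ge\hat x_j\gtrsim1$. In either case $|\ell\cdot u|\lesssim\hat x_i$.

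Therefore $r_\ell(u)\lesssim\hat x_i$, with a constant independent of $M\ge M_0$. For large $M$, all the nonzero vectors $\ell$ that occur lie in $\mathcal L_M$. Then, for $v\in W_M(u)$,
$$
b_i:=\frac{(CE(v-u))_i}{\hat x_i}=O(1/M).
$$
Lemma 1 with $h=0$ gives a holomorphic $\tilde x(v)$ with $\tilde x_j(v)=\hat x_j(u)e^{O(1/M)}$. For $v\in\Delta^\circ$, this is a positive equilibrium in the class of $c+Ev$, so it equals $\hat x(v)$. ∎

## 4 Main Result

**Theorem 4 (Equilibrium schemes compute exactly the tame estimators).** For $f:\Delta^\circ\to\mathbb R_{>0}$, the following are equivalent.

1. Some equilibrium scheme computes $f$.
2. $f$ is tame.
3. There is a detailed balanced system with species $X_1,\dots,X_n,Y,Y',\dots$ and the following properties. Every reaction has the form $P\rightleftharpoons Q$ or $P+Q\rightleftharpoons P'+Q'$, with no species on both sides. For every $u\in\Delta^\circ$, the trajectory starting with $X_i(0)=u_i$ and all other species absent converges to a positive equilibrium at which $Y/Y'=f(u)$.
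4. There is a log-affine model on $N\ge n$ outcomes, with two distinguished outcomes $Y,Y'$, such that for every $u\in\Delta^\circ$ the maximum likelihood distribution $\hat p$ of $(u,0,\dots,0)$ exists and $\hat p_Y/\hat p_{Y'}=f(u)$.

For tame $f$, the rates in 3 can all be 1, and the model in 4 can be log-linear, if and only if $f$ is algebraic over $\mathbb Q$.

The work lies in passing from 2 to 3 and 4. We first reduce this to constructing a posynomial. We then build a posynomial in whose variables $f$ has a simple form up to the boundary. Finally we add terms that evaluate $f$ without moving the equilibrium.

### 4.1 From posynomials to reactions

**Definition 3 (Presentation).** A **presentation** consists of a posynomial $F$ in $k$ variables, distinct vectors $e_1,\dots,e_n\in\mathbb Q^k$, and a map $\xi:\Delta^\circ\to\mathbb R^k_{>0}$, such that
$$
F(\xi(u))=1,\qquad \nabla F(\xi(u))=\sum_iu_ie_i .
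$$
It **presents** $f$ if two terms of $F$ with equal coefficients have ratio $f(u)$ at $\xi(u)$.

For example, $(\xi_1+\xi_2)^2$ gives a presentation with $\xi(u)=u$. Let $a=(\xi_1^2+\xi_2^2)/2$, and add $(o-a)^2/o$, where $o$ is a new variable. At $o=a$ this changes neither the value nor the gradient. The sum $2\xi_1\xi_2+o+a^2/o$ is again a posynomial, and it has a term equal to $(u_1^2+u_2^2)/2$. Section 4.4 extends this device to implicitly defined functions.

**Lemma 2.** If some presentation presents $f$, then statements 3 and 4 of Theorem 4 hold. If $F$ has rational coefficients, they hold with all rates 1 and a log-linear model.

*Proof.* Write $F=\sum_j\alpha_j\xi^{b_j}$ and call the indices $j$ *letters*. In the rational case, split the terms into repeated copies so that all $\alpha_j$ are equal. In both cases there are letters $O_1,O_2$ whose terms have ratio $f$. For a word $U$, let $b(U)$ be the sum of the exponents of its letters and $\alpha(U)$ the product of their coefficients.

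Markov bases are finite [9]. That is, there is a $d_0$ such that any two multisets of letters with equal size and equal total exponent are connected by steps that replace at most $d_0$ letters and preserve both quantities.

The vector $\sum u_ie_i$ is a convex combination of the $b_j$. Letting $u$ tend to a vertex shows that $e_i$ is one too. Hence we can choose $d\ge\max(d_0,2)$ and words $X_i$ of length $d$ with $b(X_i)=de_i$.

The species are all words of length $d$. The reactions are
$$
U\rightleftharpoons U'\quad\text{if }U\neq U'\text{ and } b(U)=b(U'),\qquad\qquad jU+j'U'\rightleftharpoons j'U+jU',
$$
where in the second family $j\ne j'$ are letters and $U\ne U'$ have length $d-1$. Choose any rates that make $(\alpha(U))_U$ a point of detailed balance. If all $\alpha_j$ are equal, rates 1 will do.

These reactions can rearrange letters arbitrarily, and can carry out any Markov step inside one word. So they connect any two multisets of words with equal size and equal total exponent. In particular, $H$ is the kernel of the matrix with columns $(1,b(U))$.

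The point $\hat x_U=\alpha(U)\xi(u)^{b(U)}$ is a positive equilibrium, and
$$
\sum_U\hat x_U=F^d=1,\qquad\sum_U\hat x_U\,b(U)=\nabla(F^d)=\sum_iu_i\,b(X_i).
$$
So $\hat x$ lies in the class of the prescribed initial condition. The words $Y=O_1O_2^{d-1}$ and $Y'=O_2^d$ have ratio $f(u)$. Append a row to the matrix with columns $b(U)$ to make its column sums equal and nonzero. With the weights $\alpha(U)$, Theorem 1 then gives statement 4.

It remains to prove convergence. Let $x$ be any point of the class. Let $T$ be the smallest set of species that contains the support of $x$ and contains the products of every reaction whose reactants it contains. On the trajectory from $x$, all species of $T$ are present at all positive times, since each is consumed at a rate at most proportional to its concentration.

Suppose $T$ omits some species. The vector $\hat x-x\in H$ is positive outside $T$, so some integer vector in $H$ is too. Its negative part is a multiset supported in $T$, and reactions connect it to its positive part, which is not supported in $T$. This is a contradiction.

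Thus every trajectory in the class is positive at positive times. The class is compact, so each $\omega$-limit set is nonempty and invariant in both time directions. It therefore consists of positive points. Since $L$ is constant on it, Theorem 2 shows that it is $\{\hat x\}$. ∎

### 4.2 Titration

Fix a tame $f$ and an $M$ as in Definition 1. Let $\mathcal L^\pm$ consist of those $\ell\in\mathcal L_M$ with entries of both signs. For each such $\ell$, introduce three variables $\beta,\gamma,\chi$ and the posynomial
$$
Q_\ell=\beta+\beta\gamma+x_++x_-,\qquad x_\pm=\beta\gamma^M\chi^{\pm1}.
$$
The terms $x_+$ and $x_-$ will titrate each other, leaving the excess $\ell\cdot u$.

Let $\nu$ collect all these variables. Let $a_i$ be the exponent vector whose block for $\ell$ is $(M^2+1,\ M|\ell_i|,\ \ell_i)$. This block is the exponent of $\beta^{M^2+1-|\ell_i|}x_\pm^{|\ell_i|}$, with the sign that of $\ell_i$. Define
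$$
F_0(\theta,\nu)=\sum_{i=1}^n\theta_i\nu^{-a_i}+\sum_{\ell\in\mathcal L^\pm}Q_\ell .
$$

For $\varphi\in\mathbb R^n_{>0}$, the equations $\nabla_\theta F_0=\varphi$ and $\nabla_\nu F_0=0$ say that $\theta_i=\varphi_i\nu^{a_i}$ and that, for each $\ell$,
$$
Q_\ell=(M^2+1)\sum_i\varphi_i,\qquad \beta\gamma+M(x_++x_-)=M\sum_i|\ell_i|\varphi_i,\qquad x_+-x_-=\ell\cdot\varphi . \tag{3}
$$
The vector of right sides is a positive combination of the linearly independent exponents of $\beta,x_+,x_-$. So these equations have a solution by Theorem 1.

The exponents of $F_0$ in $\nu$ do not depend on $\theta$. Theorem 1 now shows that $\nabla_\nu F_0=0$ has a unique solution $\nu(\theta)$ for *every* positive $\theta$. Put
$$
\varphi_i(\theta)=\theta_i\,\nu(\theta)^{-a_i},\qquad \Phi(\theta)=\sum_i\varphi_i(\theta).
$$
Give each $\beta$ degree 1, each $\gamma$ and $\chi$ degree 0, and each $\theta_i$ degree $\sigma=1+(M^2+1)|\mathcal L^\pm|$. Then $F_0$ is homogeneous of degree 1, so $\varphi(t\theta)=t^{1/\sigma}\varphi(\theta)$.

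Set $\rho=\sigma(nM+1)$, extend $f$ to be invariant under scaling, and define
$$
\pi(\theta)=\frac{(\theta_1\cdots\theta_n)^M(\theta_1+\dots+\theta_n)}{\Phi(\theta)^\rho},\qquad G(\theta,w)=f\Big(\frac{\varphi(\theta)}{\Phi(\theta)}+\pi(\theta)w\Big).
$$
Here $w\in\mathbb R^n$ is a small parameter that will absorb a later perturbation. Both functions are invariant under scaling of $\theta$. We regard such functions as functions of the $m=n-1$ ratios $\theta_i/\theta_n$.

Call a positive algebraic function of $(\theta,w)$ **sectorial** if, for some $\delta>0$, it extends holomorphically and without zeros to the region $|\arg(\theta_i/\theta_n)|<\delta$, $\|w\|<\delta$.

**Lemma 3.** The functions $\pi$ and $G$ are sectorial, and $\pi$ is bounded.

*Proof.* Both are semialgebraic. Fix a positive $\theta$, scaled so that $\varphi=\varphi(\theta)\in\Delta^\circ$. By (3), all terms of each $Q_\ell$ are bounded, so $\theta_i\lesssim\varphi_i$. Hence
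$$
\pi(\theta)\lesssim(\min_i\varphi_i)^M\le r_\ell(\varphi)\quad\text{for all }\ell\in\mathcal L_M. \tag{4}
$$
The middle equation of (3) gives $\beta\gamma+x_++x_-\le M^2\sum_{\ell_i\ne0}\varphi_i$. The first equation then gives $\beta\ge1$, so $\sqrt{x_+x_-}=\beta\gamma^M\le(\beta\gamma)^M$. It follows that
$$
x_++x_-\le|x_+-x_-|+2\sqrt{x_+x_-}\lesssim r_\ell(\varphi). \tag{5}
$$

Apply Lemma 1 to the terms of $F_0$, with $B$ the matrix of their $\nu$-exponents, $b=0$, and $h$ supported on the first $n$ terms. It shows that $\nu(\theta e^h)$ extends holomorphically to $\|h\|<\kappa$, and that every term changes by a factor $1+O(\|h\|)$. Therefore
$$
|\ell\cdot(\varphi(\theta e^h)-\varphi)|\lesssim\|h\|\,r_\ell(\varphi)\quad\text{for all }\ell\in\mathcal L_M. \tag{6}
$$
For $\ell\in\mathcal L^\pm$, this follows from (5) and the last equation of (3). For other $\ell$ there is no cancellation in $\ell\cdot\varphi$, and it follows term by term.

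Let $\|h\|,\|w\|<\delta$, and let $v$ be the argument of $f$ in $G(\theta e^h,w)$, normalized to have sum 1. The normalizing factors are $1+O(\delta)$, as is $\pi(\theta e^h)/\pi(\theta)$. Using (4), (6) and $|\ell\cdot\varphi|\le r_\ell(\varphi)$, we get $|\ell\cdot(v-\varphi)|\lesssim\delta\,r_\ell(\varphi)$. So $v\in W_M(\varphi)$ for a small $\delta$ independent of $\theta$.

This gives zero-free extensions of $\pi$ and $G$ to polydiscs of a fixed radius about all real values of $\log\theta$. They agree at real points, and so they glue. ∎

### 4.3 Compactification

We use some standard toric geometry [6, §§2.4, 11.1, 12.2]. A full-dimensional lattice polytope $\Pi\subset\mathbb R^m$ is **smooth** if the primitive edge vectors at each vertex form a lattice basis. The normal fans of finitely many lattice polytopes always have a common refinement that is the normal fan of a smooth polytope.

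Fix a smooth $\Pi$ and let $\omega\in\mathbb R^m_{>0}$. At a vertex, the monomials in $\omega$ given by the edge vectors are coordinates $z_1,\dots,z_m$, called a **chart**. The closed orthants $\{z\ge0\}$ glue to a compact connected set $V\supset\mathbb R^m_{>0}$, the nonnegative part of a smooth toric variety. Put
$$
S(\omega)=\sum_{a\in\Pi\cap\mathbb Z^m}\omega^a,\qquad p_a=\omega^a/S(\omega).
$$
The functions $p=(p_a)$ embed the variety near $V$. They identify $V$ with the zero set of finitely many binomials in a closed probability simplex.

"Analytic on $V$" will mean analytic on a neighborhood of $V$ in the variety. An algebraic function of $\omega$ is **regular** if, in each chart, it is a Laurent monomial times a function that is analytic and positive on the closed orthant.

**Lemma 4.** Given finitely many sectorial functions $G(\theta,w)$, with $\theta\in\mathbb R^m_{>0}$ and a common $\delta$, there are an integer $D\ge1$ and a smooth polytope $\Pi$ with the following property. In each chart, each $G(\omega_1^D,\dots,\omega_m^D,w)$ is a Laurent monomial in $z$ times a function analytic and positive on $\{z\ge0\}\times(-\delta,\delta)^n$. The normal fan of $\Pi$ may be taken to refine that of the standard simplex.

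*Proof.* We treat one function. For several, use a common refinement and a common multiple of the integers $D$.

Take an irreducible polynomial equation for $G$, of degree $d$ in $G$. Let $\Gamma(\theta,w)\neq0$ be the product of its leading coefficient, its constant coefficient and its discriminant. Put $D=d!$. Choose $\Pi$ so that its normal fan refines those of the standard simplex and of the Newton polytope of $\Gamma$ with respect to $\theta$. In a chart, write $t_i=z_i^D$, so that the $t_i$ are monomial coordinates for $\theta$. Then $\Gamma$ is a monomial in $t$ times a polynomial $\tilde\Gamma(t,w)$ with $\tilde\Gamma(0,w)\not\equiv0$.

Fix a point of $\{z\ge0\}\times(-\delta,\delta)^n$. Let $z'$ and $t'$ denote the chart coordinates that vanish there. Let $y$ collect the other $t_i$ and $w$, with value $y^*$ at the point. The function $G$ is holomorphic and zero-free for $z'$ in a product of narrow sectors and $y$ in a polydisc $U$ about $y^*$. Also $\tilde\Gamma(0,y)$ is a nonzero polynomial.

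First consider $y^1\in U$ with $\tilde\Gamma(0,y^1)\ne0$. Near $(0,y^1)$ and off the coordinate hyperplanes in $t'$, the $d$ roots of the equation form an unramified cover. The monodromy around each hyperplane has order dividing $D$, so every root is single-valued in $(z',y)$. A root and its reciprocal become bounded after multiplication by a monomial in $z'$, and hence holomorphic by Riemann's extension theorem. The product of these two holomorphic functions is a monomial. So each root is a Laurent monomial times a nonvanishing holomorphic function.

In particular, for some exponent $\mu$, the function $G_1=G/(z')^\mu$ extends holomorphically and without zeros near $(0,y^1)$. The exponent is locally constant in $y^1$. It is therefore constant, since the complement of a complex hypersurface in $U$ is connected.

Now choose a small circle about $y^*$, in a complex line, on which $\tilde\Gamma(0,\cdot)$ has no zero. Both $G_1$ and $1/G_1$ are holomorphic for all small $z'$ and all $y$ near this circle. Their Cauchy integrals over the circle and its nearby parallel translates are holomorphic near $(0,y^*)$. These integrals reproduce $G_1$ and $1/G_1$ when $z'$ lies in the sectors. So $G_1$ extends holomorphically and without zeros near $(0,y^*)$ as well.

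Finally, the exponent of $z_i$ is locally constant along the connected face $z_i=0$. So one monomial serves for the whole chart. The remaining factor is positive by continuity. ∎

We must now make the $D$-th roots of the $\theta_i$ appear in the posynomial. This moves the equilibrium slightly, which is why we introduced $w$. From here on $\theta_i=\omega_i^D$ for $i=1,\dots,n$, and functions on $V$ are functions of the ratios $\omega_i/\omega_n$.

**Lemma 5.** There are a presentation with rational posynomial $F_1$, whose variables include $\omega_1,\dots,\omega_n$, and a regular function $g$, such that $f(u)=g(\omega(u))$. For some monomial $m_0$, all of $m_0\omega_1,\dots,m_0\omega_n$ occur in $F_1$. If $f$ is algebraic over $\mathbb Q$, so is $g$.

*Proof.* Apply Lemma 4 to $G$ and $\pi$. With a new variable $\zeta$ of degree 1 and a small rational $\varepsilon>0$, put
$$
\psi=\zeta^{1-\rho}(\theta_1\cdots\theta_n)^M(\omega_1+\dots+\omega_n)^D,\qquad \tilde F=F_0+\zeta+\varepsilon\psi .
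$$
Expanding $\psi$ exhibits the monomials $m_0\omega_i$. For $u\in\Delta^\circ$, consider
$$
\nabla_\omega\tilde F=Du,\qquad\nabla_\nu\tilde F=0,\qquad\nabla_\zeta\tilde F=1. \tag{7}
$$
These equations are solvable when $\varepsilon=0$, and adding terms only enlarges the cone of exponents. So Theorem 1 gives a unique solution. Since $\tilde F$ is homogeneous of degree 1, Euler's identity gives $\tilde F=\sigma+1$ there. Hence $F_1=\tilde F/(\sigma+1)$ defines a presentation.

As $\psi$ does not involve $\nu$, the solution has $\nu=\nu(\theta)$. Write $\bar\omega_i=\omega_i/\sum_j\omega_j$. The other equations in (7) become
$$
u_i=\varphi_i+\varepsilon(M+\bar\omega_i)\psi,\qquad\zeta-\varepsilon(\rho-1)\psi=1=\Phi+\varepsilon(nM+1)\psi .
$$
Put $\tau=\zeta/\Phi$ and $R=1/\sum_i\bar\omega_i^D$. Then $\psi/\Phi=\tau^{1-\rho}\pi R$, and so
$$
\tau^{\rho-1}(\tau-1)=\varepsilon(\rho+nM)\pi R,\qquad \frac u\Phi=\frac\varphi\Phi+\pi w,\qquad w_i=\varepsilon\tau^{1-\rho}R\,(M+\bar\omega_i). \tag{8}
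$$

The functions $\bar\omega_i$ and $R$ are analytic on $V$, because the fan refines that of the simplex. So is $\pi$, because it is regular and bounded. The function $\tau^{\rho-1}(\tau-1)$ has positive derivative on $[1,\infty)$. Hence the first and last formulas of (8) define $\tau\ge1$ and $w$ as analytic functions on $V$. For small $\varepsilon$ we have $\|w\|<\delta$ throughout $V$.

By Lemma 4, $g(\omega)=G(\theta,w(\omega))$ is regular. By (8), it equals $f(u)$ at the solution of (7). Finally, (8) expresses $u$, after normalization, as a function of $\omega$ that is semialgebraic over $\mathbb Q$ and maps onto $\Delta^\circ$. This gives the last assertion. ∎

### 4.4 Evaluation without disturbing the equilibrium

**Lemma 6.** Let $g$ be regular. There are new variables $\eta$, positive functions $\eta(\omega)$, and a Laurent polynomial $J$ in $\eta$ and the ratios $\omega_i/\omega_n$, such that:

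1. $J$ and all its first derivatives vanish at every point $(\omega,\eta(\omega))$.
2. Every term of $J$ that involves a new variable has a positive coefficient.
3. Two of the new variables, $o_1$ and $o_2$, are themselves terms of $J$, and $o_1(\omega)/o_2(\omega)=g(\omega)$.

If $g$ is algebraic over $\mathbb Q$, then $J$ can have rational coefficients.

*Proof.* Let $\mathbb K=\mathbb Q$ if $g$ is algebraic over $\mathbb Q$, and $\mathbb K=\mathbb R$ otherwise. All polynomials and constants below are chosen over $\mathbb K$.

*Step 1: positivity.* If a polynomial $P(p)$ is positive on $V$, then $S^jP(p(\omega))$ is a posynomial for all large $j$.

To see this, add to $P$ a large multiple of the sum of squares of the binomials defining $V$. The result is positive on the whole simplex. Homogenize it using $\sum p_a$. By Pólya's theorem [21], a form positive on the closed simplex has positive coefficients after multiplication by any sufficiently high power of $\sum p_a$. Now substitute $p_a=\omega^a/S$, which annihilates the binomials.

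*Step 2: removing zeros and poles at the boundary.* Let $\omega^{\mu_v}$ be the monomial factor of $g$ in the chart at the vertex $v$. For large $N$, put
$$
T=\sum_v\omega^{\mu_v+Nv},\qquad y_1=gS^N/T .
$$
We claim that $y_1$ is analytic and positive on $V$.

In the chart at $v$, the exponents of a monomial $\omega^\mu$ are the numbers $\mu\cdot\mathbf n$, where $\mathbf n$ runs over the primitive inner normals of the facets through $v$. If a vertex $v'$ lies on such a facet, then $(v'-v)\cdot\mathbf n=0$. Also $\mu_{v'}\cdot\mathbf n=\mu_v\cdot\mathbf n$, since both are the order of $g$ along the curve $\omega=s^{\mathbf n}$ as $s\to0$. If $v'$ is not on the facet, then $(v'-v)\cdot\mathbf n\ge1$.

So for large $N$, the quotient $T/\omega^{\mu_v+Nv}$ is a polynomial in $z$ with positive coefficients and a nonzero constant term. The same holds for $S/\omega^v$. This proves the claim.

*Step 3: nonsingular equations.* We extend $y_1$ to a vector $y=(y_1,\dots,y_k)$ of functions analytic on $V$ that satisfy polynomial equations $P(p,y)=0$, with $\partial P/\partial y$ of rank $k$ everywhere along their graph. This is the argument of Artin and Mazur [2].

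Let $\mathbb K[p,y_1,\dots,y_k]$ be the integral closure of the domain $\mathbb K[p,y_1]$ in its fraction field. Each $y_i$ is analytic on $V$, because rings of convergent power series are integrally closed. Let $P$ list generators of the ideal of relations among $p$ and $y$.

The complex variety $P=0$ is normal of dimension $m$, and hence analytically irreducible at each point. Near a point of the graph, it contains the complexified graph, which is a manifold of dimension $m$. So the two coincide locally. The tangent space of a graph contains no nonzero vector with $dp=0$, which is the rank condition.

*Step 4: rescaling.* Let $d\ge1$ bound the degree of $P$ in $y$. By Weierstrass approximation, choose a polynomial matrix $\Lambda(p)$ such that $\Lambda\,\partial P/\partial y$ is as close to the identity along the graph as we wish. Then take a large $\lambda$ and a polynomial vector $y^0(p)$ with $\|y-y^0\|\le\lambda^{-2}$ on $V$. For $t=(t_1,\dots,t_k)$, define
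$$
h(p,t)=t-\mathbf 1-\lambda\,\Lambda(p)\,P\Big(p,\ y^0(p)+\frac{t-\mathbf 1}{\lambda}\Big).
$$
Expand $h$ in powers of $t-\mathbf 1$. The constant coefficient and those of degree at least 2 are $O(1/\lambda)$ on $V$. The linear coefficient is small by the choice of $\Lambda$. So $h$ has degree at most $d$ in $t$, and its coefficients can be made uniformly as small as we wish on $V$.

The functions $t_i=1+\lambda(y_i-y_i^0)$ satisfy $t_i=1+h_i(p,t)$. Add one more, $t_0=k+1-\sum_{i\ge1}t_i$, and put $h_0=-\sum_{i\ge1}h_i$. All these $t_i$ are $1+O(1/\lambda)$, hence positive. Writing $s=(t_0+\dots+t_k)/(k+1)$, we have along their graph
$$
s=1,\qquad t_i-1-h_i=0\quad(i=0,\dots,k). \tag{9}
$$

*Step 5: squares with positive coefficients.* Fix a polynomial $q(s)$ of degree $2d+1$ with all coefficients positive, $q(1)=3$ and $q'(1)=1$. To obtain one, take the coefficients of $s^2,\dots,s^{2d+1}$ small and solve for the other two, which are then near 2 and 1. This choice does not depend on $\Lambda$ or $\lambda$.

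Treating $t_0,\dots,t_k$ as independent variables, put
$$
J_1(p,t)=\sum_{i=0}^k\frac{(2+s)(t_i-1-h_i)^2+q(s)-2-s}{t_i}.
$$
Since $(s-1)^2$ divides $q(s)-2-s$, the function $J_1$ vanishes to second order wherever (9) holds.

If $h$ were zero, $J_1$ would equal
$$
(k+1)(s^2-4)+q(s)\sum_{i=0}^k\frac1{t_i}.
$$
Here every nonconstant monomial of the form $t^a/t_i$, with $a\ge0$ of total degree at most $2d+1$, has a positive coefficient. The true $h$ introduces no other nonconstant monomials, and it changes these coefficients by arbitrarily small amounts on $V$.

So we can choose $\Lambda$ and $\lambda$ such that the coefficient in $J_1$ of every such monomial is a polynomial in $p$ that is positive on $V$. We can also ensure that, on $V$, the coefficient of $t_1$ exceeds $2/\lambda$ and $y_1^0>1/\lambda$.

*Step 6: the output.* For large $j$, put
$$
A_1=TS^j\Big(y_1^0-\frac1\lambda+\frac{t_1}\lambda\Big),\qquad A_2=S^{N+j},
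$$
$$
J=TS^jJ_1+\frac{(o_1-A_1)^2}{o_1}+\frac{(o_2-A_2)^2}{o_2}.
$$
The new variables are $t_0,\dots,t_k,o_1,o_2$, and we set $o_i(\omega)=A_i(\omega,t(\omega))$. Property 1 follows from Step 5. Property 3 holds because $A_1/A_2=y_1T/S^N=g$ along the graph.

By Step 1, $A_1$ and $A_2$ are posynomials, so all terms involving $o_1$ or $o_2$ are positive. In the remaining terms, the coefficient of a nonconstant monomial in $t$ is $TS^j$ times its coefficient in $J_1$, with the latter reduced by $2/\lambda$ for the monomial $t_1$. These are posynomials by Steps 1 and 5. This proves property 2. ∎

### 4.5 Proof of Theorem 4, and two consequences

*Proof of Theorem 4.* Theorem 3 gives $1\Rightarrow2$, and $3\Rightarrow1$ is immediate.

For $4\Rightarrow1$, take an integer basis of $\ker A$. For each basis vector, include the reversible reaction between its positive and negative parts, with rates making $\alpha$ a point of detailed balance. By Theorems 1 and 2, the positive equilibrium in the class of $(u,0,\dots,0)$ is $\hat p$.

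Now assume 2. Take $F_1$ and $g$ from Lemma 5, and $J$ from Lemma 6. For a large integer $r$ and a small rational $\varepsilon'>0$, put
$$
F=F_1^{\,nr}+\varepsilon'\,(m_0^n\,\omega_1\cdots\omega_n)^r\,J .
$$
A term of $J$ with no new variable is a monomial of degree 0 in $\omega$. After the multiplication it becomes $m_0^{nr}$ times a monomial of degree $nr$ in $\omega$, with nonnegative exponents if $r$ is large. Every such monomial occurs in $F_1^{nr}$. So $F$ is a posynomial when $\varepsilon'$ is small.

Extend $\xi(u)$ by $\eta(\omega(u))$. By property 1 of Lemma 6, at this point $F=1$ and $\nabla F=(nr\nabla F_1,0)$. Thus we have a presentation, and by property 3 it presents $f$. Lemma 2 gives statements 3 and 4.

If $f$ is algebraic over $\mathbb Q$, then $F$ is rational, and Lemma 2 gives rates 1 and a log-linear model. Conversely, with rates 1 or a log-linear model, the graph of $f$ is semialgebraic over $\mathbb Q$. So $f$ is algebraic over $\mathbb Q$. ∎

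**Corollary 1 (Readout from one species).** Let $f$ be positive, analytic and algebraic on a neighborhood of the closed simplex $\Delta$. Then the system in statement 3 can be chosen so that $Y(t)\to\kappa f(u)$, for a constant $\kappa>0$.

*Proof.* Use the presentation $F_1=\omega_1+\dots+\omega_n$ with $\omega(u)=u$, and let $\Pi$ be the standard simplex. Then $V=\Delta$ and $S=F_1/\omega_n$. In Lemma 6 we may take $g=f$, $T=1$ and $N=0$.

The part of $J$ with no new variable is a polynomial of degree at most $j$ in the ratios $\omega_i/\omega_n$. So $F=F_1^j+\varepsilon'\omega_n^jJ$ presents $f$ for small $\varepsilon'$. Its term $\varepsilon'\omega_n^jo_2$ has the constant value $\varepsilon'$. Hence the equilibrium concentration of $Y'=O_2^d$ in Lemma 2 is independent of $u$. ∎

If $f$ is any analytic algebraic estimator on $\Delta^\circ$ and $0<\varepsilon<1$, the corollary applies to the smoothed estimator $u\mapsto f((1-\varepsilon)u+\varepsilon\mathbf 1/n)$.

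It also applies to driven systems. Suppose an arbitrary mass-action system has positive steady states in the classes of $c+Eu$, depending continuously on $u\in\Delta$, with Jacobian invertible on $H$. By the implicit function theorem, their coordinates satisfy the hypothesis. So each is reproduced at equilibrium, up to scale.

**Corollary 2 (An estimator that equilibrium cannot compute).** If an equilibrium scheme computes $f$, then $|\log(f/\hat\vartheta)|$ is unbounded on $\Delta^\circ$, where $\hat\vartheta$ is the genetic linkage estimator of Section 1.

*Proof.* Take $M$ from Theorem 3. For $0<t\le1/8$ and $s=4^{-M}/(4M^2)$, let
$$
u=\Big(\frac{2-t}3,\ \frac{1-2t}3,\ t\Big),\qquad v=u+s\,(1,-1,0).
$$
If $\ell\in\mathcal L_M$ and $\ell\cdot(v-u)\ne0$, then $\ell_1$ or $\ell_2$ is nonzero, and so $r_\ell(u)\ge4^{-M}$. Since $|\ell\cdot(v-u)|\le2Ms$, we have $v\in W_M(u)$. Theorem 3 gives $f(v)\le4f(u)$. But (1) gives $\hat\vartheta(u)=\sqrt{2t}$ and $\hat\vartheta(v)\ge3s$. Now let $t\to0$. ∎

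## 5 Related Work and Conclusions

The closest work is Gopalkrishnan's scheme [14] and its extension to log-affine models by Henriksson, Améndola, Rodriguez and Yu [16]. The implication $4\Rightarrow1$ is theirs. The latter paper also shows that a lattice basis need not exclude boundary steady states, contrary to a claim in [14], and that a Markov basis does. Our convergence argument follows this idea. Passing to long words to obtain bimolecular reactions is an elementary version of the fact that high Veronese embeddings are defined by quadrics [12].

Buisman et al. [5] compute algebraic functions as steady states of driven networks, and Virinchi, Behera and Gopalkrishnan [24] implement the EM algorithm with such networks. Corollaries 1 and 2 show that driving is avoidable for analytic algebraic answers on the closed simplex, and unavoidable for one of the simplest EM problems on the open simplex. Poole et al. [22] study the distributions that *stochastic* detailed balanced networks represent, which is a different notion of output.

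Parres-Gold et al. [20] explore the responses of equilibrium dimerization networks by simulation. Limits on equilibrium responses have been proved by de Greef et al. [7], Xiao [25], Martinez-Corral et al. [19] and Akef et al. [1]. These concern sensitivity, sharpness or amplification. Theorem 3 is a limit of a related kind, and Theorem 4 shows that, for ratio outputs and unrestricted size, there is no further obstruction. Lemma 1 is a nonlinear form of the boundedness of scaled projections [23]. Titration as a source of sharp responses is studied in [4].

In algebraic statistics, Huh [18] and Duarte, Marigliano and Sturmfels [10] characterize the maximum likelihood estimators that are rational functions, and find a rigid product form. In contrast, Theorem 4 shows that fitted odds can be any tame function once unobserved outcomes are allowed.

Several of our tools are classical. The link between posynomials and chemical equilibrium goes back to geometric programming [11]. Lemma 4 combines the Abhyankar–Jung monodromy argument with Hartogs extension. Step 1 of Lemma 6 is a case of Handelman's positivity theorem [15].

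Our results concern what can be computed, and they leave its cost open. The networks may be very large, the output concentrations may be very small, and exactness requires exact equilibrium constants. It would be valuable to know how the least number of species for a smoothed estimator depends on the fraction of pseudo-counts, and so to measure what driving saves.
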